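\documentclass[a4paper]{article}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}

\title{Sharp Error Bounds for Conjugate Gradients\\
on Symmetric Indefinite Systems,\\
with Applications to Time-harmonic Maxwell Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the conjugate gradient (CG) method, in exact arithmetic, for a non-singular symmetric
system with a symmetric positive definite preconditioner. Errors are measured in the energy norm
of the absolute value of the preconditioned matrix. We first show that if this matrix has $\nu$
distinct negative eigenvalues, then the best CG iterate up to step $j$ is within a factor
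$\min\{j+1,2\nu+1\}$ of the best approximation from the $j$th Krylov space.
This factor is sharp for all $j$ and $\nu$, and $\nu=0$ gives the classical optimality of CG.
We then bound the error at an individual step, for most shifts of a semi-definite pencil and
for Gaussian initial errors. The results are applied to a known preconditioner for the edge element
saddle-point form of the time-harmonic Maxwell equations, on shape-regular meshes and with exact
inner solves. For a fixed load, a homogeneous constraint and a zero initial guess, any given CG
step is within a factor $O(\log k_0)$ of the best approximation for most wave numbers below $k_0$,
uniformly in the mesh size. The logarithm cannot be removed.
\end{abstract}

{\bf AMS subject classifications}: 65F10, 65F08, 65N22, 65N30

\section{Introduction}
This work is concerned with the CG method for symmetric systems that are not definite.
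Our model is the saddle-point system
\begin{equation}\label{saddle}
\mathcal{K}\begin{pmatrix}u\\p\end{pmatrix}\equiv
\begin{pmatrix}A-k^2M&B^T\\B&0\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}
=\begin{pmatrix}f\\g\end{pmatrix},
\end{equation}
with $A,M\in\R^{n\times n}$ and $B\in\R^{m\times n}$. It is obtained, with $g=0$, when the
time-harmonic Maxwell equations
\[
\nabla\times\nabla\times u-k^2u+\nabla p=F,\quad \nabla\cdot u=0\ \text{ in }\Omega,
\qquad u\times \mathbf{n}=0,\quad p=0\ \text{ on }\partial\Omega
\]
are discretized by N\'ed\'elec elements of the first kind for $u$ and nodal elements for $p$.
Throughout, $\Omega\subset\R^3$ is a simply connected Lipschitz polyhedron with connected boundary,
the tetrahedral meshes are shape-regular, and the order of the elements is fixed.
The discrete gradient $C$ has range $\ker(A)$. It satisfies $MC=B^T$, and $L=BC$ is the discrete Laplacian.

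Extending a construction of Estrin and Greif \cite{EG}, Xiang, Zhang and Zou \cite{XZZ} proposed the preconditioner
\begin{equation}\label{P}
\mathcal{P}^{-1}=\begin{pmatrix}(A+\tau M)^{-1}(I-B^TL^{-1}C^T)&CL^{-1}\\L^{-1}C^T&k^2L^{-1}\end{pmatrix},
\qquad \tau>0;
\end{equation}
their parameter is $\eta=k^2+\tau$. They showed that $\mathcal{P}^{-1}\mathcal{K}$ is self-adjoint in the
inner product of $\diag(A+\tau M,I)$, and positive definite if $k^2$ lies below the first discrete
Maxwell eigenvalue. We call CG in this inner product $\mathcal{P}$-CG.
The theory of \cite{XZZ} for $\mathcal{P}$-CG ends at that eigenvalue, but in the experiments reported there
it continued to converge about as fast as MINRES. The authors suggested that the
number of small and negative eigenvalues decides whether CG is reliable. We shall prove that the number
of negative eigenvalues alone controls the loss of optimality, and determine this loss exactly.

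To state the results, consider a non-singular symmetric system $Sx=b$ with a symmetric positive
definite preconditioner $W$. The matrix $H=W^{-1}S$ is self-adjoint for $\langle y,z\rangle=y^TWz$. We set
\[
(y,z)_*=\langle y,|H|z\rangle,\qquad \|y\|_*=(y,y)_*^{1/2}.
\]
This is the usual energy norm if $S$ is positive definite; see \cite{VK} for the use of $|H|$ in preconditioning.
Let $e_0=x-x^{(0)}$ and $\V_j=\spn\{He_0,\dots,H^je_0\}$.
The $j$th CG iterate is the vector $x^{(j)}\in x^{(0)}+\V_j$ whose error $e_j=x-x^{(j)}$ satisfies
$y^TSe_j=0$ for all $y\in\V_j$. If $S$ is degenerate on $\V_j$, we say that step $j$ breaks down and put
$\|e_j\|_*=\infty$. The usual recurrence computes these iterates up to the first breakdown, and the
Lanczos process provides the later ones \cite{PS}. We write
\[
E_j=\min_{y\in\V_j}\|e_0-y\|_*,\qquad \Lambda_j=\|e_j\|_*/E_j\quad(0/0=1).
\]
No Krylov method using $\V_j$, MINRES included, has an error below $E_j$.

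In the definite case $\Lambda_j=1$ \cite{HS}. In the indefinite case a single step may break down,
and the existing estimates have a different form. Brown \cite{Br} and Cullum and Greenbaum \cite{CG}
related peaks of the CG residual to plateaus of the minimal residual.
Greenbaum, Druskin and Knizhnerman \cite{GDK} proved convergence of a subsequence of iterates in terms of
two intervals enclosing the spectrum. The closest result known to us is due to Chen and Meurant \cite{CM}:
the smallest CG residual up to step $j$ is at most $\sqrt{j+1}$ times the minimal residual.
Their factor grows with $j$, and transferring it to the energy norm costs the square root of the
condition number of $H$, which is unbounded near a resonance. So it does not recover the definite theory.

Our main result, Theorem~\ref{main}, is that
\begin{equation}\label{mainineq}
\min_{0\le i\le j}\|e_i\|_*\le\min\{j+1,\,2\nu+1\}\,E_j
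\end{equation}
for every right-hand side and initial guess, where $\nu$ is the number of distinct negative
eigenvalues of $H$. The factor is sharp, and it does not involve the dimension or the condition number.

Two further theorems concern an individual step. Theorem~\ref{shift} treats a semi-definite pencil
$S_0-\sigma S_1$, preconditioned by a fixed non-negative combination of $S_0$ and $S_1$, with fixed $b$ and $x^{(0)}=0$.
It shows that $\Lambda_j$ is at most of order $\log\nu$ for most shifts $\sigma$ in an interval $(0,\sigma_0)$,
where $\nu$ is now counted at $\sigma_0$. Theorem~\ref{random} treats a fixed matrix with a Gaussian
initial error. For $\mathcal{P}$-CG these bounds are independent of the mesh size, and the
logarithm is attained on every $\Omega$ (Theorem~\ref{maxwell}).

All results assume exact arithmetic and a fixed linear preconditioner. They do not cover
rounding errors or variable inner iterations. Also, CG does not compute the norm $\|\cdot\|_*$, so
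\eqref{mainineq} guarantees a good iterate without identifying it.

Section~\ref{s2} derives the formulae for the CG error on which the analysis rests.
The three general theorems are proved in Section~\ref{s3} and applied to \eqref{saddle} in Section~\ref{s4}.
Two facts on discrete Maxwell eigenvalues are proved in the Appendix.

\section{Computing the error of the CG iterates}\label{s2}
Let $J=\operatorname{sign}(H)$. Then $J$ is self-adjoint for $(\cdot,\cdot)_*$, $J^2=I$, and $y^TSz=(y,Jz)_*$.
Orthogonal complements and compressions of $J$ will refer to $(\cdot,\cdot)_*$.
For a subspace $\V$ we split $J$ into blocks $J_{11},J_{12},J_{21},J_{22}$ according to $\V\oplus\V^\perp$.
The smallest modulus $\gamma$ of an eigenvalue of $J_{11}$ is the inf-sup constant of $S$ on $\V$.
Empty determinants are $1$, and $\gamma=1$ if $\V=\{0\}$.

\begin{lem}\label{blocks}
For any subspace $\V$ the following hold.
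\begin{enumerate}[(i)]
\item $|\det J_{11}|=|\det J_{22}|$. If $c\in(-1,1)$ is an eigenvalue of $J_{22}$, then $-c$ is an eigenvalue of $J_{11}$.
\item If $J_{11}$ is non-singular, the inertia of $J$ is the sum of those of $J_{11}$ and $J_{22}$.
\item Let $J_{11}$ be non-singular, and let $E\hat e$ be the component of $e_0$ in $\V^\perp$, with $E>0$ and $\|\hat e\|_*=1$.
Then the Galerkin error $e\in e_0+\V$ and the ratio $\Lambda=\|e\|_*/E$ satisfy
\begin{equation}\label{formulas}
\Lambda=\|J_{22}^{-1}\hat e\|_*,\qquad e^TSe=E^2(\hat e,J_{22}^{-1}\hat e)_*,
\end{equation}
and consequently
\begin{equation}\label{two}
\Lambda\le 1/\gamma,\qquad \Lambda\le \|e\|_*^2/|e^TSe|.
\end{equation}
\end{enumerate}
\end{lem}

{\bf Proof.}
As $J^{-1}=J$, Jacobi's theorem on complementary minors gives the first part of (i).
The second follows from $J_{11}J_{12}=-J_{12}J_{22}$ and $J_{21}J_{12}=I-J_{22}^2$.
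The Schur complement of $J_{11}$ in $J$ is $J_{22}^{-1}$, which proves (ii).
The Galerkin condition says that $Je\in\V^\perp$. Taking the component of $e=J(Je)$ in $\V^\perp$, we find
$E\hat e=J_{22}Je$, and \eqref{formulas} follows. Now \eqref{two} is a consequence of (i) and the
Cauchy--Schwarz inequality. \qed

The first bound in \eqref{two} is a case of the estimate of Xu and Zikatanov \cite{XZ}.
The lemma remains valid within any $H$-invariant subspace containing $\V$ and $e_0$.

Next we use the Krylov structure. Let $N_0$ be the dimension of the cyclic subspace of $H$ generated by $e_0$.
For $j\ge N_0$ we have $e_j=0$ and $E_j=0$. For $0\le i<N_0$, let $d_i$ and $\zeta_i$ be the determinants of the
compressions of $J$ to $\V_i$ and to $\V_i^+=\V_i+\spn\{e_0\}$, respectively. We define
\[
w_i=E_i^{-2},\qquad \xi_i=w_id_i,\qquad Z_i=(\xi_i,\zeta_i)\in\R^2,
\]
and $w_{-1}=0$, $Z_{-1}=(0,1)$. For $Z=(\xi,\zeta)$ and $Z'=(\xi',\zeta')$ we write $[Z,Z']=\xi'\zeta-\xi\zeta'$.
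If $Z'$ is reached from $Z$ by a clockwise turn of less than $\pi$, this is twice the area of the triangle $0ZZ'$.

\begin{thm}\label{area}
For $0\le i<N_0$ we have $[Z_{i-1},Z_i]>0$ and
\begin{equation}\label{areaineq}
w_i-w_{i-1}\le[Z_{i-1},Z_i].
\end{equation}
If $d_i\ne0$, then $\zeta_i=\xi_i\,e_i^TSe_i$.
\end{thm}

{\bf Proof.}
Let $\Delta_i^{(a)}$ be the determinant of the Hankel matrix $(\langle e_0,H^{a+l+l'}e_0\rangle)_{l,l'=0}^{i-1}$,
and let $\bar\Delta_i^{(a)}$ be the same determinant with $JH^{a+l+l'}$ in place of $H^{a+l+l'}$.
In the monomial bases of $\V_i$ and $\V_i^+$, the Gram determinants of $S$ are $\Delta_i^{(3)}$ and $\Delta_{i+1}^{(1)}$.
Those of $(\cdot,\cdot)_*$ are $\bar\Delta_i^{(3)}$ and $\bar\Delta_{i+1}^{(1)}$. Hence
\[
w_i=\frac{\bar\Delta_i^{(3)}}{\bar\Delta_{i+1}^{(1)}},\qquad
Z_i=\frac{(\Delta_i^{(3)},\,\Delta_{i+1}^{(1)})}{\bar\Delta_{i+1}^{(1)}}.
\]
For $i=0$ both sides of \eqref{areaineq} equal $w_0$. For $i\ge1$ the Desnanot--Jacobi identity
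$\Delta_i^{(1)}\Delta_i^{(3)}-\Delta_{i+1}^{(1)}\Delta_{i-1}^{(3)}=(\Delta_i^{(2)})^2$, which also holds with bars, gives
\[
[Z_{i-1},Z_i]=\frac{(\Delta_i^{(2)})^2}{\bar\Delta_i^{(1)}\bar\Delta_{i+1}^{(1)}},\qquad
w_i-w_{i-1}=\frac{(\bar\Delta_i^{(2)})^2}{\bar\Delta_i^{(1)}\bar\Delta_{i+1}^{(1)}}.
\]
Here $\Delta_i^{(2)}$ and $\bar\Delta_i^{(2)}$ are the Gram determinants of $\langle y,z\rangle$ and $\langle y,Jz\rangle$ on $\V_i$.
Since $|\langle y,Jy\rangle|\le\langle y,y\rangle$, we have $|\bar\Delta_i^{(2)}|\le\Delta_i^{(2)}$ and $\Delta_i^{(2)}>0$.
This proves \eqref{areaineq}.
Finally, replacing $e_0$ by $e_i$ in the basis of $\V_i^+$ yields $\Delta_{i+1}^{(1)}=\Delta_i^{(3)}e_i^TSe_i$. \qed

\section{Quasi-optimality and its sharpness}\label{s3}
\subsection{Arbitrary symmetric systems}
In this subsection we work in the cyclic subspace of $e_0$, where the eigenvalues of $H$ are simple.
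Let $\nu_0\le\nu$ be the number of negative ones.
By Theorem~\ref{area}, $w_i$ is at most twice the area swept out by the points $Z_i$.
We first show that large CG errors confine these points.

\begin{lem}\label{confine}
Let $0\le i<N_0$, $d_i\ne0$ and $\|e_i\|_*\ge1$. Write $X=|\xi_i|$, $Y=|\zeta_i|$, and split $J$ according to $\V=\V_i$.
\begin{enumerate}[(i)]
\item $Y\le1$, \ $X^2\le w_i$, \ and \ $X(X-1+Y)\le w_iY$.
\item If $J_{11}$ is positive definite and $\zeta_i>0$, then $X\le1$.
\item If $J_{11}$ has $\nu_0$ negative eigenvalues, then $\xi_i\zeta_i>0$, and $|\zeta_{i+1}|\ge|\zeta_i|$ provided $i+1<N_0$.
\end{enumerate}
\end{lem}

{\bf Proof.}
Put $d=|d_i|=|\det J_{22}|$, so that $X=w_id$. The eigenvalues of $J_{22}$ lie in $[-1,1]$.
Thus the eigenvalues $z_l$ of $dJ_{22}^{-1}$ satisfy $|z_l|\le1$, and $|z_lz_{l'}|\le d$ for $l\ne l'$.
Let $m_1$ and $m_2$ be the first two moments of the spectral measure of $dJ_{22}^{-1}$ at $\hat e$.
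By \eqref{formulas} and Theorem~\ref{area},
\[
m_1=\operatorname{sign}(d_i)\,\zeta_i,\qquad m_2=d^2w_i\|e_i\|_*^2\ge d^2w_i .
\]
As $|m_1|\le1$ and $m_2\le1$, the first two bounds in (i) follow.
If all $z_l$ lie in $[-z_-,z_+]$, then integrating $(z_+-z)(z+z_-)\ge0$ gives
\begin{equation}\label{moments}
m_2\le(z_+-z_-)m_1+z_+z_- .
\end{equation}
We can choose $z_\pm\in[0,1]$ with $z_+z_-\le d$. Using $|z_+-z_-|\le1-z_+z_-$ we get
$d^2w_i\le Y+d(1-Y)$. Multiplying by $w_i$ completes (i).

In case (ii), Lemma~\ref{blocks}(i) shows that the only possible positive eigenvalue of $J_{22}$ is $1$.
So \eqref{moments} holds with $z_+=d$ and $z_-=1$. Since $m_1>0$, we get $d^2w_i\le d$, that is, $X\le1$.

In case (iii), $J_{22}$ is positive definite by Lemma~\ref{blocks}(ii). Hence $e_i^TSe_i>0$ and $\xi_i\zeta_i>0$.
By Lemma~\ref{blocks}(i), $|\zeta_i|$ and $|\zeta_{i+1}|$ are the determinants of the compressions of $J$ to
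$(\V_i^+)^\perp$ and to its hyperplane $(\V_{i+1}^+)^\perp$. Both spaces lie in $\V_i^\perp$, so these
compressions have their eigenvalues in $(0,1]$. Cauchy interlacing gives $|\zeta_{i+1}|\ge|\zeta_i|$. \qed

\begin{thm}\label{main}
Let $S$ be symmetric and non-singular, let $W$ be symmetric positive definite, and let $W^{-1}S$ have
$\nu$ distinct negative eigenvalues. Then \eqref{mainineq} holds for every $b$, $x^{(0)}$ and $j\ge0$.
For no pair $(j,\nu)$ can the factor $\min\{j+1,2\nu+1\}$ be replaced by a smaller one.
\end{thm}

{\bf Proof.}
\emph{Step 1: reductions.} We may assume $j<N_0$.
Let $\pi_i$ be the monic orthogonal polynomial of degree $i$ for the spectral measure of $H$ at $He_0$.
Then $e_i=\pi_i(H)e_0/\pi_i(0)$, and step $i$ breaks down exactly when $\pi_i(0)=0$.
So $1/\|e_i\|_*$, like $E_j$, is continuous under small perturbations of $e_0$ within the cyclic subspace.
Each $\Delta_i^{(3)}$ is a polynomial in $e_0$, and it is non-zero when $e_0$ has exactly $i$ eigencomponents.
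We may therefore assume $d_i\ne0$ for all $i\le j$. After scaling, $\min_{i\le j}\|e_i\|_*=1$, and we must prove that
\[
\sqrt{w_j}\le\min\{j+1,2\nu_0+1\}.
\]
We write $X_i=|\xi_i|$ and $Y_i=|\zeta_i|$. By \eqref{areaineq} and Lemma~\ref{confine}(i),
\[
w_i-w_{i-1}\le X_i+X_{i-1}\le\sqrt{w_i}+\sqrt{w_{i-1}} .
\]
Hence $\sqrt{w_i}\le\sqrt{w_{i-1}}+1$, and $\sqrt{w_j}\le j+1$.

\emph{Step 2: a comparison spiral.}
By Theorem~\ref{area}, the direction of $Z_i$ arises from that of $Z_{i-1}$ by a clockwise turn through an angle in $(0,\pi)$.
Let $\vartheta_i$ be the accumulated angle, with $\vartheta_{-1}=0$.
Then $\lfloor\vartheta_i/\pi\rfloor$ is the number of sign changes in $d_0=1,d_1,\dots,d_i$.
By Jacobi's rule this is the number of negative eigenvalues of the compression of $J$ to $\V_i$, so it is at most $\nu_0$.
Together with Lemma~\ref{confine}(iii), this gives $\vartheta_i<(\nu_0+\frac12)\pi$.

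Define the points
\[
Q_{2r}=(-1)^r(-2r,1),\qquad Q_{2r+1}=(-1)^r(2r+1,1),\qquad r\ge0.
\]
Let $\Gamma$ be the polygonal line $Q_0Q_1\cdots Q_{2\nu_0}$, continued by the horizontal ray from $Q_{2\nu_0}$ through $Q_{2\nu_0+1}$.
It winds clockwise through all angles in $[0,(\nu_0+\frac12)\pi)$, and it turns clockwise at each vertex.
Let $U(R)$ be twice the area swept out from $Q_0$ to $R\in\Gamma$.
Since $[Q_l,Q_{l+1}]=2l+1$, we have $U(Q_l)=l^2$.
An arc of $\Gamma$ from $R$ to $R'$ that subtends an angle less than $\pi$ bounds, with the origin, a convex polygon.
This polygon contains the triangle $0RR'$, so
\[
[R,R']\le U(R')-U(R).
\]
Let $R_i$ be the point of $\Gamma$ at angle $\vartheta_i$, and write $Z_i=\kappa_iR_i$ and $U_i=U(R_i)$. Then \eqref{areaineq} yields
\begin{equation}\label{step}
w_i\le w_{i-1}+\kappa_{i-1}\kappa_i(U_i-U_{i-1}).
\end{equation}

\emph{Step 3: $\kappa_i\le1$ and $w_i\le U_i$ for all $i\le j$.}
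This holds for $i=-1$. Assume it for $i-1$. By \eqref{step} it suffices to exclude $\kappa_i>1$, in which case
\eqref{step} gives $w_i\le\kappa_iU_i$. On a horizontal part of $\Gamma$ we have $\kappa_i=Y_i\le1$. So $R_i$ lies on an edge $Q_{2r+1}Q_{2r+2}$:
\[
R_i=(-1)^r(a,1-2\rho),\qquad a=2r+1+\rho,\qquad U_i=a^2+\rho(1-\rho),\qquad \rho\in[0,1].
\]
Put $\chi=|1-2\rho|$. We insert $X_i=\kappa_ia$ and $Y_i=\kappa_i\chi$ in the last bound of Lemma~\ref{confine}(i)
and divide by $\kappa_i^2$. This gives $a(a-1+\chi)<U_i\chi$, that is,
\[
a(a-1)(1-\chi)<\rho(1-\rho)\chi\le\tfrac12(1-\chi).
\]
Hence $a<3/2$, which means that $\vartheta_i<\pi/2$. But then Lemma~\ref{confine}(ii) gives $X_i\le1$, contradicting $X_i=\kappa_ia>1$.

\emph{Step 4: the last quadrant.}
At the angle $\nu_0\pi$ the function $U$ has the value $U_*=2\nu_0(2\nu_0+1)$.
If $\vartheta_j<\nu_0\pi$, then $w_j\le U_*$ and we are done.
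Otherwise let $l$ be the first index with $\vartheta_l>\nu_0\pi$.
Then $U_{l-1}\le U_*$, $\kappa_l=Y_l$ and $U_l=U_*+X_l/Y_l$. By \eqref{step} and Step 3,
\[
w_l\le(1-\kappa_l)U_{l-1}+\kappa_lU_l\le U_*+X_l .
\]
For $l\le i<j$ the points $Z_i$ and $Z_{i+1}$ lie in the same quadrant, and Lemma~\ref{confine}(iii) gives
\[
0<[Z_i,Z_{i+1}]=X_{i+1}Y_i-X_iY_{i+1}\le Y_i(X_{i+1}-X_i)\le X_{i+1}-X_i .
\]
Summing \eqref{areaineq}, we obtain $w_j\le U_*+X_j\le U_*+\sqrt{w_j}$. Therefore $\sqrt{w_j}\le2\nu_0+1$.

\emph{Step 5: sharpness.}
For $0\le l\le2\nu$ put $\epsilon_l=(-1)^l$ and $\omega_l=\sqrt{2l+1}$.
For $2\nu<l\le j$ put $\epsilon_l=1$ and $\omega_l=\delta>0$.
Take $W=I$ and $S=\diag(\epsilon_lq^l)$, and let $\phi_l$ be the coordinate vectors, normalized in $\|\cdot\|_*$. Set
\[
e_0=\sum_l q^{-l(l+1)/2}\omega_l^{-1}\phi_l .
\]
We let $q\to\infty$ in the coordinates of the basis $\phi_l$. Then $e_0\to\phi_0$, and
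\[
q^{-i(i-1)/2}H^ie_0\to\pm\,\omega_{i-1}^{-1}\phi_{i-1}\pm\omega_i^{-1}\phi_i,\qquad 1\le i\le j.
\]
So $e_0+\V_i$ tends to the hyperplane $\sum_{l\le i}\pm\omega_ly_l=1$ of $\spn\{\phi_0,\dots,\phi_i\}$, for some fixed signs.
Since $J=\diag(\epsilon_l)$, it follows that
\[
E_i^{-2}\to\sum_{l\le i}\omega_l^2,\qquad
\|e_i\|_*\to\Big(\sum_{l\le i}\omega_l^2\Big)^{1/2}\Big/\Big|\sum_{l\le i}\epsilon_l\omega_l^2\Big| .
\]
For $i\le2\nu$ these limits are $(i+1)^2$ and $1$. For $i>2\nu$ they tend to $(2\nu+1)^2$ and $1$ as $\delta\to0$. \qed

\subsection{Individual steps for most shifts}
We now consider a family $S=S_0-\sigma S_1$, where $S_0$ and $S_1$ are symmetric positive semi-definite.
We assume that $W=\alpha S_0+\beta S_1$ is positive definite, with fixed $\alpha,\beta\ge0$.
Let $\mu_1,\mu_2,\dots$ be the finite eigenvalues of $S_0y=\mu S_1y$, listed with multiplicity.
Fix $\sigma_0>0$, let $\nu$ be the number of distinct $\mu_i$ below $\sigma_0$, and put
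\[
\ell=\lceil\log_2(\nu+1)\rceil,\qquad
\mathcal{B}_j(t)=\{\sigma\in(0,\sigma_0):\ \Lambda_j>1+t\}.
\]
We write $|\cdot|$ for Lebesgue measure, and ignore the finitely many $\sigma$ at which $S$ is singular.

\begin{thm}\label{shift}
Let $b$ be independent of $\sigma$ and let $x^{(0)}=0$. Then for every $j$ and $t>0$,
\begin{equation}\label{onestep}
|\mathcal{B}_j(t)|\le\frac{24\,\ell}{t}\,\sigma_0 .
\end{equation}
If moreover $\alpha=1$, $\beta\le\sigma_0$ and $t\ge4\ell$, then
\begin{equation}\label{allsteps}
\sum_{j\ge0}|\mathcal{B}_j(t)|\le\frac{192\,\ell}{t}\,\sigma_0\sum_i\Big(\frac{\sigma_0}{\mu_i+\sigma_0}\Big)^2 .
\end{equation}
\end{thm}

The proof rests on the next lemma. It combines the averaging over level sets used for rank-one
perturbations \cite{SW} with the dyadic decomposition of Rademacher and Menshov, which is also behind the
logarithmic bound for triangular truncation \cite{KP}. Norms without a subscript are Euclidean.

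\begin{lem}\label{level}
Let $D$ be symmetric, $0\le D\le I$, with $\nu\ge1$ distinct eigenvalues in $(\frac12,1]$.
Let $v$ be a unit vector, let $v_-$ be its component in the corresponding eigenspaces, and put
$\varrho=\|Dv\|^2-(v^TDv)^2$. Define
\[
G(z)=v^T(z-D)^{-1}v,\qquad \bar G(z)=v^T|z-D|^{-1}v .
\]
Then for $t\ge4\ell$,
\[
\big|\{z\in(\tfrac12,1):\ \bar G(z)>(1+t)|G(z)|\}\big|\le\frac{4\ell}{t}\,\big(2\varrho+\|v_-\|^2\big).
\]
\end{lem}

{\bf Proof.}
We remove the eigenvalues of $D$ from $(\frac12,1)$. On the remaining intervals $G'(z)=-\|(z-D)^{-1}v\|^2<0$.
For $s\in\R$, let $\mathcal{Z}_s$ be the finite set of points $z$ in these intervals with $G(z)=s$.
By the resolvent identity, the vectors
\[
y_z=|G'(z)|^{-1/2}(z-D)^{-1}v,\qquad z\in\mathcal{Z}_s,
\]
are orthonormal. Changing variables on each interval, we have for any measurable subset $\mathcal{E}$
\begin{equation}\label{coarea}
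|\mathcal{E}|=\int_\R\ \sum_{z\in\mathcal{Z}_s\cap\mathcal{E}}|G'(z)|^{-1}\,ds .
\end{equation}

Put $c=v^TDv\in[0,1]$. For $z\in\mathcal{Z}_s$ we have $v^T(z-D)^{-1}(D-c)v=(z-c)s-1$.
For $|s|<1$, Bessel's inequality applied to $(D-c)v$ therefore gives
\[
\sum_{z\in\mathcal{Z}_s}|G'(z)|^{-1}\le\frac{\varrho}{(1-|s|)^2}.
\]
Let $s_0=2\ell/t\le\frac12$. By \eqref{coarea}, the set where $|G|\le s_0$ has measure at most $4\varrho s_0=8\ell\varrho/t$.

Next let $\Pi_z$ be the spectral projector of $D$ for $(z,1]$, and put $G_-=(\bar G-G)/2$.
Then $G_-(z)^2/|G'(z)|=(y_z^T\Pi_zv)^2$. We number the $\nu$ eigenvalues in decreasing order.
For $0\le a<\ell$, we cut the index set into consecutive blocks of length $2^a$, the last possibly shorter.
Each $\Pi_z$ corresponds to an initial segment of length at most $\nu<2^\ell$.
By binary expansion, $\Pi_z=\sum_{a<\ell}\Pi_{z,a}$, where $\Pi_{z,a}$ is zero or the projector of one block of level $a$.
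Applying Bessel's inequality to each block of that level, we find
$\sum_{z\in\mathcal{Z}_s}(y_z^T\Pi_{z,a}v)^2\le\|v_-\|^2$. The triangle inequality then yields
\[
\sum_{z\in\mathcal{Z}_s}\frac{G_-(z)^2}{|G'(z)|}\le\ell^2\|v_-\|^2 .
\]
Where $\bar G>(1+t)|G|$ we have $2G_->t|G|$. By \eqref{coarea}, the part of this set with $|G|>s_0$ has measure at most
\[
\int_{|s|>s_0}\frac{4\ell^2\|v_-\|^2}{t^2s^2}\,ds=\frac{4\ell}{t}\|v_-\|^2 .
\]
Adding the two contributions proves the lemma. \qed

{\bf Proof of Theorem~\ref{shift}.}
If $\nu=0$, then $S$ is positive definite and the sets $\mathcal{B}_j(t)$ are empty.
If $t<4\ell$, then \eqref{onestep} is trivial. So let $\nu\ge1$ and $t\ge4\ell$.
Rescaling $S_1$ and applying a congruence, we may assume that $\sigma_0=1$, $S_0+S_1=I$, and $S_1=D$ is diagonal.
The non-zero entries of $D$ are the numbers $1/(1+\mu_i)$. With $z=1/(1+\sigma)\in(\frac12,1)$ we have
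\[
S=(z-D)/z,\qquad \|y\|_*^2=y^T|S|y,\qquad |d\sigma|\le4|dz| .
\]

The identity $(\alpha^2+\beta^2)S=(\alpha-\sigma\beta)W+(\beta+\sigma\alpha)(\beta S_0-\alpha S_1)$ shows that
$H$ is an affine function, with non-zero slope, of one fixed matrix. Also $He_0=W^{-1}b$.
Thus the spaces $\V_j$ do not depend on $\sigma$, and neither do the $W$-orthonormal Lanczos vectors
$q_0,\dots,q_{N_0-1}$, which satisfy $\V_j=\spn\{q_0,\dots,q_{j-1}\}$.
The Galerkin determinant is a polynomial in $\sigma$ that is positive at $\sigma=-1$.
So step $j$ breaks down for only finitely many $\sigma$.

For the other $\sigma$ and $j<N_0$, the vector $He_j$ lies in $\V_{j+1}$ and is $W$-orthogonal to $\V_j$.
Hence $e_j$ is a multiple of $(z-D)^{-1}v$, where $v=Wq_j/\|Wq_j\|$.
By \eqref{two}, $\Lambda_j\le\bar G(z)/|G(z)|$. Lemma~\ref{level} now gives
\[
|\mathcal{B}_j(t)|\le\frac{16\ell}{t}\big(2\varrho+\|v_-\|^2\big)\le\frac{\ell}{t}\min\{24,\ 96\|Dv\|^2\},
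\]
because $\varrho\le\min\{\frac14,\|Dv\|^2\}$ and $\|v_-\|\le\min\{1,2\|Dv\|\}$. This proves \eqref{onestep}.

Under the additional assumptions, $W$ is diagonal and $I-D\le W\le I$.
The vectors $\hat q_j=W^{1/2}q_j$ are orthonormal, and
\[
\|DWq_j\|\le\|D\hat q_j\|,\qquad \|Wq_j\|^2\ge1-\|D\hat q_j\| .
\]
Treating the cases $\|D\hat q_j\|\le\frac12$ and $\|D\hat q_j\|>\frac12$ separately, we obtain
$|\mathcal{B}_j(t)|\le192\,\ell\,\|D\hat q_j\|^2/t$.
As $\sum_j\|D\hat q_j\|^2\le\operatorname{tr}D^2$, \eqref{allsteps} follows. \qed

\subsection{Individual steps for random data}
For a fixed matrix and an arbitrary preconditioner, randomness in the initial error can take the place of the shift.
Let $H$ have $\nu$ distinct negative eigenvalues, of total multiplicity $\nu_*$.
Let $\gamma_j$ be the inf-sup constant of $S$ on $\V_j$. We expand $e_0$ in a $W$-orthonormal eigenbasis of $H$.

\begin{thm}\label{random}
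Suppose that the $\nu_*$ coordinates of $e_0$ belonging to negative eigenvalues are independent Gaussian variables,
with means $a_i$ and variances $s_i^2>0$, and that they are independent of the other coordinates.
Put $\Theta^2=\sum_ia_i^2/s_i^2$. Then for every $j$ and $t>0$,
\[
\Pr(\Lambda_j>1+t)\le\Pr\Big(\gamma_j<\frac1{1+t}\Big)\le\frac{\sqrt{\nu\,(2\nu_*+\Theta^2)}}{t}.
\]
\end{thm}

The theorem applies to any right-hand side if $x^{(0)}$ is centered Gaussian with covariance $s^2W^{-1}$.
In that case $\Theta^2\le x^TWx/s^2$. The proof uses the counting idea of Wegner's estimate \cite{We}.

{\bf Proof.}
The first inequality follows from \eqref{two}. For the second we condition on the coordinates belonging to positive eigenvalues.
Multiply the other coordinates by $e^\theta$, and let $\mathcal{N}_\theta$ be the negative index of $S$ on the resulting Krylov space.
Pulled back to the original space $\V_j$, the quadratic form of $S$ becomes
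\[
\tfrac12(y,(I+J)y)_*-\tfrac12e^{2\theta}(y,(I-J)y)_*=\tfrac12(1+e^{2\theta})\,(y,(J-\tanh\theta)y)_* .
\]
Thus $\mathcal{N}_\theta$ counts the eigenvalues of $J_{11}$ below $\tanh\theta$.
With $\theta_0=\operatorname{artanh}\frac1{1+t}\le1/t$, we get
\[
\Pr\Big(\gamma_j<\frac1{1+t}\Big)\le\mathbb{E}\,\mathcal{N}_{\theta_0}-\mathbb{E}\,\mathcal{N}_{-\theta_0}.
\]
Write the Gaussian coordinates as $a_i+s_ig_i$, with $g_i$ standard normal.
Differentiating the density of the scaled coordinates gives
\[
\frac{d}{d\theta}\mathbb{E}\,\mathcal{N}_\theta=\operatorname{Cov}(\mathcal{N}_\theta,\Psi),\qquad
\Psi=\sum_i\Big(g_i^2-1+\frac{a_i}{s_i}g_i\Big),\qquad \operatorname{Var}\Psi=2\nu_*+\Theta^2 .
\]
Now $\mathcal{N}_\theta$ is the negative index of a Hankel matrix of moments.
Changing the coordinates in one eigenspace changes this matrix by rank at most one, and so changes $\mathcal{N}_\theta$ by at most one.
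The bounded differences form of the Efron--Stein inequality \cite{BLM} gives $\operatorname{Var}\mathcal{N}_\theta\le\nu/4$.
Hence the derivative is at most $\frac12\sqrt{\nu(2\nu_*+\Theta^2)}$. Integrating over $[-\theta_0,\theta_0]$ ends the proof. \qed

\section{Edge element systems}\label{s4}
We return to \eqref{saddle} and \eqref{P}. It is shown in \cite[Section 3.2]{XZZ} that
\[
\mathcal{P}^{-1}\mathcal{K}=\diag\big((A+\tau M)^{-1}(A+(k^2+\tau)B^TL^{-1}B-k^2M),\ I\big).
\]
This is $W^{-1}(S_0-k^2S_1)$, where
\[
S_0=\diag(A+\tau B^TL^{-1}B,\ I),\qquad S_1=\diag(M-B^TL^{-1}B,\ 0),\qquad W=S_0+\tau S_1 .
\]
The matrix $S_1$ is positive semi-definite, since $M-B^TL^{-1}B$ is $M$ times the $M$-orthogonal projector onto $\ker(B)$.
So $\mathcal{P}$-CG is CG for $S=S_0-k^2S_1$ with preconditioner $W$.
For $g=0$ the right-hand side is $b=((I-B^TL^{-1}C^T)f,\ L^{-1}C^Tf)$, which does not depend on $k$.

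The finite eigenvalues of the pencil are the discrete Maxwell eigenvalues $0<\mu_1\le\mu_2\le\cdots$.
They satisfy $A\phi_i=\mu_iM\phi_i$ with $M$-orthonormal $\phi_i\in\ker(B)$.
For $u=\sum_iu_i\phi_i+u_A$ with $u_A\in\ker(A)$, the norm is
\[
\|(u,p)\|_*^2=\sum_i|\mu_i-k^2|\,u_i^2+\tau\,u_A^TMu_A+p^Tp .
\]
Below, $c$ denotes constants that depend only on $\Omega$, the shape regularity and the order of the elements.
We always exclude the values $k^2=\mu_i$.

\begin{thm}\label{maxwell}
For any fixed $\tau>0$, $\mathcal{P}$-CG with exact inner solves has the following properties.
\begin{enumerate}[(i)]
\item For all $k$, all data and all initial guesses,
\[
\min_{i\le j}\|e_i\|_*\le\big(1+2\,\#\{i:\mu_i<k^2\}\big)E_j\le(1+ck^3)E_j .
\]
\item Let $f$ be fixed, $g=0$, $x^{(0)}=0$, $k_0\ge2$ and $0<\delta<1$.
For each $j$, we have $\Lambda_j\le c\,\delta^{-1}\log k_0$ for all $k^2\in(0,k_0^2)$ outside a set of measure $\delta k_0^2$.
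If $\tau\le k_0^2$, then $\sup_j\Lambda_j\le c\,\delta^{-1}k_0^3\log k_0$ outside a set of the same measure.
\item If $f$ is centered Gaussian with covariance $M$, $g=0$ and $x^{(0)}=0$, then
$\Pr(\Lambda_j>1+t)\le ck^3/t$ for all $k$, $j$ and $t>0$.
\item There is $c'>0$ with the following property. If $k_0$ is large and the mesh is fine enough, depending on $k_0$,
then there are a load $f$ with $C^Tf=0$ and a step $j$ such that, for $g=0$, $x^{(0)}=0$ and all $t>0$,
\[
|\{k^2\in(0,k_0^2):\ \Lambda_j>t\}|\ge c'k_0^2\min\{1,\ t^{-1}\log k_0\}.
\]
\end{enumerate}
\end{thm}

{\bf Proof.}
Lemma~\ref{eigs}(i) gives $\#\{i:\mu_i<k^2\}\le ck^3$ and $\sum_ik_0^4/(\mu_i+k_0^2)^2\le ck_0^3$.
So (i) and (ii) follow from Theorems~\ref{main} and \ref{shift}.
In (iii), the variables $\phi_i^Tf$ are independent standard normals. They are independent of $C^Tf$, because $C^TM\phi_i=B\phi_i=0$.
Hence Theorem~\ref{random} applies with $\Theta=0$.

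For (iv), take $c_0$ from Lemma~\ref{eigs}(ii), and put $r=\lfloor k_0/(4c_0)\rfloor-1$ and $\Delta=k_0^2/(r+1)$.
By that lemma we can select discrete eigenvalues $\lambda_i\in[i\Delta,(i+\frac12)\Delta]$, $1\le i\le r$,
with $M$-normalized eigenvectors $\psi_i\in\ker(B)$. Put $\theta_i=1/(\lambda_i+\tau)$ and
\[
f=\sum_if_iM\psi_i,\qquad f_i=\theta_i^{-1}\prod_{l\ne i}(\theta_i-\theta_l)^{-1},\qquad j=r-1 .
\]
The space $\V_j$ consists of the vectors $\sum_if_i\theta_iq(\theta_i)\psi_i$ with $\deg q\le r-2$.
A divided difference of order $r-1$ annihilates such $q$. Hence $\V_j=\{\sum_iy_i\psi_i:\ \sum_iy_i=0\}$.

Write $\sigma=k^2$. For all but finitely many $\sigma$, the error $e_j$ is a non-zero multiple of $\sum_i\psi_i/(\lambda_i-\sigma)$.
Computing its distance from the hyperplane $\V_j$ in the norm $\|\cdot\|_*$, we find
\[
\Lambda_j=\frac{\bar G(\sigma)}{|G(\sigma)|},\qquad
G(\sigma)=\sum_i\frac1{\lambda_i-\sigma},\qquad \bar G(\sigma)=\sum_i\frac1{|\lambda_i-\sigma|}.
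\]
We rescale so that $\Delta=1$, and take $\sigma\in(\lambda_i,\lambda_{i+1})$ with $r/4\le i\le3r/4$.
For $a\ge1$, the distances from $\sigma$ to $\lambda_{i-a}$ and to $\lambda_{i+1+a}$ both lie in $[a-\frac12,a+\frac32]$.
Thus $\bar G\ge\frac12\log r$ for large $r$. In $G$ each such pair contributes $O(a^{-2})$, and the unpaired terms contribute $O(1)$ in total. So
\[
G(\sigma)=\frac1{\lambda_i-\sigma}+\frac1{\lambda_{i+1}-\sigma}+O(1).
\]
The gap has length at least $\frac12$. Where $|G|\le1$, the point $\sigma$ therefore stays a fixed distance from both ends, and $G'=O(1)$.
Since $G$ increases from $-\infty$ to $\infty$ across the gap, the set where $|G|<s$ has measure at least a fixed multiple of $s$, for $s\le1$.
We take $s=\min\{1,(\log r)/(2t)\}$ and sum over the gaps. As $\log r\ge\frac12\log k_0$ for large $k_0$, (iv) follows. \qed

Thus the dependence on both $\nu$ and $t$ in \eqref{onestep} is of the right order, even for the Maxwell matrices.

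We finally compare with the block diagonal preconditioner $\mathcal{M}=\diag(A+\tau M,\ \eta^{-1}L)$, $\eta=k^2+\tau$, which goes back to \cite{GS}.
CG with $\mathcal{M}$ broke down in the experiments of \cite{XZZ}.
As recalled there, $\mathcal{M}^{-1}\mathcal{K}$ has the eigenvalues $1$ and $-\eta/\tau$, each of multiplicity $m$.
Its other eigenvalues are $(\mu_i-k^2)/(\mu_i+\tau)$.
So the factor $2\nu+1$ in Theorem~\ref{main} grows by at most $2$, and the difference lies in the individual steps.

For example, if $f=0$, $g\ne0$ and $x^{(0)}=0$, then the first step with $\mathcal{M}$ breaks down for every $k$.
Gaussian data need not help. Let $He_0=y_++(\tau/\eta)^{1/2}y_-$, where $y_\pm$ are independent standard Gaussian vectors
in the two eigenspaces. Then $\chi_\pm=\langle y_\pm,y_\pm\rangle$ are independent $\chi^2_m$ variables.
The first step length has modulus at least $\chi_+/|\chi_+-\chi_-|$, and $\|He_0\|_*\ge\|e_0\|_*$. Hence
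\[
\Lambda_1\ge\frac{\chi_+}{|\chi_+-\chi_-|}-1,
\]
which is of order $\sqrt m$ with probability bounded away from zero.
The multiplicity $\nu_*$ in Theorem~\ref{random} therefore cannot be dropped.
For $\mathcal{M}$ it grows under mesh refinement, while for $\mathcal{P}$ it stays below $ck^3$.

\appendix
\section{Appendix}
We use three published facts, valid under our assumptions on $\Omega$ and the meshes.
Norms in this appendix are those of $L^2(\Omega)$.
\begin{enumerate}[(a)]
\item Every $u\in H_0(\mathrm{curl};\Omega)$ can be written as $u=\psi+\nabla\varphi$, with $\psi\in H_0^1(\Omega)^3$,
$\varphi\in H_0^1(\Omega)$ and $\|\nabla\psi\|\le c\|\nabla\times u\|$ \cite{PZ}.
Choosing $\psi$ with least $\|\nabla\psi\|$ makes it linear in $u$.
\item There is a projection $\Pi_h$ of $L^2(\Omega)^3$ onto the edge element space with vanishing tangential trace.
It is uniformly bounded in $L^2$ and maps $\nabla H_0^1(\Omega)$ into the discrete gradients \cite{CW}.
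\item For each $i$, the discrete eigenvalue $\mu_i$ converges to the $i$th positive Maxwell eigenvalue as the mesh size tends to zero \cite{Bo}.
\end{enumerate}

\begin{lem}\label{eigs}
\begin{enumerate}[(i)]
\item $\mu_i\ge c^{-1}i^{2/3}$ for all $i$, on every mesh.
\item There is $c_0=c_0(\Omega)$ such that, for each $k_0\ge1$ and all sufficiently fine meshes,
every point of $[1,k_0^2]$ is within $c_0k_0$ of some $\mu_i$.
\end{enumerate}
\end{lem}

{\bf Proof.}
Let $u_h$ be an edge element field orthogonal to the discrete gradients, and write $u_h=\psi+\nabla\varphi$ as in (a).
By (b), $\|u_h\|^2=(u_h,\Pi_h\psi)$, so $\|u_h\|\le c\|\psi\|$.
The linear map $u_h\mapsto\psi$ is thus injective, and
\[
\frac{\|\nabla\psi\|^2}{\|\psi\|^2}\le c\,\frac{\|\nabla\times u_h\|^2}{\|u_h\|^2}.
\]
By the min--max principle, $c\mu_i$ is at least the $i$th Dirichlet eigenvalue of the vector Laplacian on $\Omega$.
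Comparison with a cube containing $\Omega$ gives (i).

For (ii), fix a real function $\chi\in C_c^\infty(\Omega)$, $\chi\ne0$. For $\omega\ge1$ put
\[
u=\nabla\times(0,\ 0,\ \chi e^{\mathrm{i}\omega x_1}).
\]
This field is smooth, compactly supported and divergence-free.
It satisfies $\|u\|\ge\omega\|\chi\|$ and $\|\nabla\times\nabla\times u-\omega^2u\|\le c\,\omega^2$.
By the spectral theorem, some positive Maxwell eigenvalue lies within $c\,\omega$ of $\omega^2$.
Only finitely many eigenvalues are involved for $\omega\le k_0$, so (c) completes the proof. \qed

\end{document}
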